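# Convergence Rates and Limit Laws of Cross-Validated Smoothing Parameters in Kernel Quantile Regression with Irrelevant Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smoothing parameters that minimize the leave-one-out check loss of the local constant quantile estimator. The data are mixed discrete and continuous, with $d\ge1$ relevant continuous covariates and with irrelevant covariates independent of the remaining variables. We assume a kernel of Epanechnikov type, $\min(d,4)+3$ bounded derivatives and a nondegenerate leading bias, and we use the search range of Chen, Li, Li and Li (2019). The relative error of the selected parameters is $O_P(n^{-\min(d,4)/(2d+8)})$, up to an arbitrarily small power of $n$ when $d=4$. This is the rate known for mean regression, and the same bound governs the smoothing out of the irrelevant covariates. For $d\le3$ we derive the joint limit law, which shows that the rate is exact. For $d\ge5$ the normalized error converges to a constant.

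**Keywords:** Bahadur representation, Check loss, Cross-validation, Irrelevant covariates, Rate of convergence

**JEL Classification:** C13, C14

## 1 Introduction

Kernel estimators of conditional quantiles are a standard tool in econometrics and statistics (cf. Jones and Hall, 1990; Yu and Jones, 1998), and their smoothing parameters are often chosen by cross-validation (CV). For conditional means, the accuracy of this choice is well understood. Härdle, Hall and Marron (1988) obtain a normal limit at the relative rate $n^{-1/10}$ with one regressor. With mixed data and $d$ continuous regressors, Racine and Li (2004) obtain the rate $n^{-\min(d,4)/(2d+8)}$; see also Li and Racine (2004). Hall, Li and Racine (2007) prove that CV smooths out irrelevant regressors. For purely discrete regressors, Ouyang, Li and Racine (2009) study the probability that this happens.

Less is known for quantiles. Li, Li and Li (2021) establish the asymptotic optimality of CV for the local linear quantile estimator. Related work concerns robust smoothers (Leung, 2005) and local composite quantile estimators of a regression function (Huang and Lin, 2021). The closest result is Theorem 3.1 of Chen, Li, Li and Li (2019), henceforth CLLL. For the local constant estimator with irrelevant covariates, they give the relative rate $m_n^2n^{-1/10}$ when $d=1$ and $m_n^{5/2}n^{-1/(d+4)}$ when $d\ge2$, where $m_n\ge\sqrt{\log n}$. They point out that the latter rate falls short of the mean regression rate, and attribute the gap to the remainder in the Bahadur representation. They give no rate for the irrelevant covariates and no limit law for the selected parameters.

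The present paper closes this gap, apart from an arbitrarily small power of $n$ when $d=4$. We keep the estimator, the criterion and the independence condition of CLLL. We require more smoothness than they do, a nondegenerate leading bias, and a kernel that reaches zero with nonzero slope, as the Epanechnikov kernel does. Under these conditions we obtain the mean regression rate jointly for the relevant and irrelevant covariates. For $d\le3$ the normalized error converges to the projection of a normal vector on a cone. In consequence, the asymptotic probability of removing all irrelevant covariates exactly is at most one half. For $d\ge5$ the normalized error has a deterministic limit, which is nonzero in an explicit example.

The difficulty is that deleting one observation moves the Bahadur remainder by as much as it moves the linear term. Stability bounds alone therefore cannot separate the two. We use the observations in a thin strip at the edge of a kernel window. They affect the estimate at one point but not at a neighboring point, and their weights are continuously distributed. Averaging over them smooths one remainder while leaving the other fixed.

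Section 2 describes the method, Section 3 gives the assumptions and results, and Section 4 concludes. Appendix A proves the theorems from five lemmas, which are proved in Appendix B.

## 2 Conditional Quantile Estimation and Cross-Validation

Let $(Y_i,X_i)$, $i=1,\dots,n$, be copies of $(Y,X)$, with $X=(\bar X,\tilde X)$. The relevant vector $\bar X=(\bar X^c,\bar X^d)$ has $d\ge1$ continuous and $d_3$ discrete coordinates. The irrelevant vector $\tilde X=(\tilde X^c,\tilde X^d)$ has $d_2$ continuous and $d_4$ discrete coordinates. All dimensions are fixed, and irrelevance means that
$$(Y,\bar X)\perp\tilde X. \tag{2.1}$$
Let $\bar f$ be the density of $\bar X$ and $F(t|\bar x)$ the conditional distribution function of $Y$. Fix $0<\tau<1$ and let $Q(\bar x)$ be the conditional $\tau$-quantile. Put $e=Y-Q(\bar X)$ and $f_e(\bar x)=F'(Q(\bar x)|\bar x)$.

The kernel weight is $K(x,x')=\bar K(\bar x,\bar x')\tilde K(\tilde x,\tilde x')$, where
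$$\bar K(\bar x,\bar x')=\prod_{s=1}^{d}k\Big(\frac{\bar x_s'^c-\bar x_s^c}{\bar h_s}\Big)\prod_{s=1}^{d_3}\bar\lambda_s^{I(\bar x_s'^d\ne\bar x_s^d)}.$$
The factor $\tilde K$ is defined in the same way, with $\tilde h_s\in(0,\infty]$ and $\tilde\lambda_s$. All the $\lambda$'s lie in $[0,1]$, and $0^0=1$. With $\rho_\tau(y)=y[\tau-I(y<0)]$, the estimator $\widehat Q(x)$ is the smallest minimizer over $a$ of $\sum_i\rho_\tau(Y_i-a)K(x,X_i)$. It is set to zero if all weights vanish.

Write $h=n^{-1/(d+4)}$ throughout. We describe the smoothing parameters by $\theta=(\alpha,\beta,\eta)$, where
$$\alpha_s=\bar h_s^2/h^2,\qquad \beta_s=\bar\lambda_s/h^2,\qquad \eta=(\tilde h_1^{-2},\dots,\tilde h_{d_2}^{-2},1-\tilde\lambda_1,\dots,1-\tilde\lambda_{d_4}).$$
Thus $\eta=0$ means that the irrelevant covariates are removed exactly. The criterion is
$$\mathrm{CV}(\theta)=\frac1n\sum_{i=1}^n\rho_\tau\big(Y_i-\widehat Q_{(-i)}(X_i;\theta)\big)W(X_i), \tag{2.2}$$
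where $\widehat Q_{(-i)}$ omits observation $i$ and $W$ is a weight function. Let $\theta^*$ be any minimizer over the set $\Theta_n$ of Assumption 4. One exists because (2.2) takes finitely many values.

## 3 Asymptotic Theory

We use the following conditions.

**ASSUMPTION 1.** *(i) The observations are i.i.d. and (2.1) holds. (ii) $X$ takes values in a product of compact intervals and finite sets with at least two elements. Its density is bounded away from zero and infinity on that product.*

**ASSUMPTION 2.** *The functions $\bar f(\bar x)$ and $F(t|\bar x)$ have bounded continuous partial derivatives in $(t,\bar x^c)$ up to order $(d\wedge4)+3$, and $f_e$ is bounded away from zero.*

**ASSUMPTION 3.** *(i) $W$ is nonnegative, bounded and almost everywhere continuous. It vanishes when $\bar x^c$ is within a fixed distance of the boundary. (ii) With $b$ as in (3.2) below, the quadratic form $(\alpha,\beta)\mapsto\mathsf E[W(X)f_e(\bar X)b^2(\bar X;\alpha,\beta)]$ is positive definite.*

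**ASSUMPTION 4.** *(i) $k(u)=k_0(u^2)I(|u|\le1)$ is a probability density, where $k_0\in C^2[0,1]$ is positive on $[0,1)$, $k_0(1)=0$, $k_0'(0)<0$ and $k_0'(1)<0$.*

*(ii) Let $H=\prod_s\bar h_s\prod_s(\tilde h_s\wedge1)$. The set $\Theta_n$ consists of all $\theta$ with*
$$n^{\epsilon-1}\le H\le n^{-\epsilon},\qquad nH\Big(\sum_s\bar h_s^4+\sum_s\bar\lambda_s^2\Big)\le m_n^2. \tag{3.1}$$
*Here $0<\epsilon<1/(d+d_2+4)$, $m_n\to\infty$, and $m_n=o(n^\iota)$ for every $\iota>0$.*

**REMARK 3.1.** The range (3.1) is that of CLLL, with no upper bound on $\tilde h_s$. As in their paper, it treats relevant and irrelevant covariates differently. CLLL assume two derivatives. We need more in order to bound the error of the leading bias by a power of $h$. Assumption 3(ii) makes the optimal parameters unique. Assumption 4(i) is narrower than their kernel condition: it covers the Epanechnikov and cosine kernels, but not the biweight kernel. No moments of $Y$ are needed.

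We next define the target. Let $\mu_j=\int u^jk(u)du$, $\nu_0=(\int k^2)^d$, $\xi=\bar ff_e$ and $G(t,\bar x)=\bar f(\bar x)[F(t|\bar x)-\tau]$. Put
$$b(\bar x;\alpha,\beta)=-\frac1{\xi(\bar x)}\Big[\frac{\mu_2}2\sum_{s=1}^d\alpha_s\partial_s^2G(t,\bar x)+\sum_{s=1}^{d_3}\beta_s\sum_{\bar x'\sim_s\bar x}G(t,\bar x')\Big]_{t=Q(\bar x)}. \tag{3.2}$$
Here $\partial_s$ differentiates in $\bar x_s^c$, and $\bar x'\sim_s\bar x$ means that the two vectors differ exactly in the $s$-th discrete coordinate. Let $R_j(\eta,\tilde x)=\mathsf E[\tilde K^j(\tilde x,\tilde X)]/[\mathsf E\tilde K(\tilde x,\tilde X)]^j$, and define
$$M(\theta)=\mathsf E\big[W(X)f_e(\bar X)\{b^2(\bar X;\alpha,\beta)+\varsigma^2(X;\theta)\}\big],\qquad \varsigma^2=\frac{\tau(1-\tau)\nu_0R_2}{\bar ff_e^2\prod_s\alpha_s^{1/2}}. \tag{3.3}$$
Appendix A shows that $M$ has a unique minimizer $\theta^0=(\alpha^0,\beta^0,0)$, with a positive definite Hessian $A$ there. Derivatives at the boundary of the parameter space are one-sided. Set
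$$\Pi(z)=\arg\min_{v\in\mathcal K}\{\tfrac12v^\intercal Av+v^\intercal z\},\qquad \mathcal K=\{v:\ v_s\ge0\text{ if }\theta_s^0=0,\ \ v^\intercal\nabla M(\theta^0)=0\}.$$

For the limiting covariance, let $k_\alpha(u)=\prod_s\alpha_s^{-1/2}k(u_s\alpha_s^{-1/2})$ and $J(u;\tilde x,\tilde x')=k_\alpha(u)\tilde K(\tilde x,\tilde x')/\mathsf E\tilde K(\tilde x,\tilde X)$. Define
$$\begin{aligned}\Gamma^\infty(\bar x,u,\tilde x,\tilde x')={}&\mathsf E\!\int W(\bar x,\tilde X)J(v;\tilde X,\tilde x)J(u+v;\tilde X,\tilde x')dv\\&-W(\bar x,\tilde x)J(u;\tilde x,\tilde x')-W(\bar x,\tilde x')J(u;\tilde x',\tilde x),\\ \gamma^\infty(x)={}&b(\bar x;\alpha,\beta)\Big\{\mathsf E\!\int W(\bar x,\tilde X)J(v;\tilde X,\tilde x)dv-W(x)\Big\}.\end{aligned}$$
A dot denotes the gradient in $\theta$ at $\theta^0$, and $v^{\otimes2}=vv^\intercal$. With $d\bar x$ including summation over categories, put
$$\Sigma=2\tau^2(1-\tau)^2\iint\frac{\mathsf E\,\dot\Gamma^\infty(\bar x,u,\tilde X_1,\tilde X_2)^{\otimes2}}{f_e^2(\bar x)}du\,d\bar x+4\tau(1-\tau)\mathsf E\,\dot\gamma^\infty(X)^{\otimes2}. \tag{3.4}$$

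**THEOREM 3.1.** *Let Assumptions 1–4 hold, and put $a_n=n^{-(d\wedge4)/(2d+8)}$.*

*(i) If $d\le3$, then $a_n^{-1}(\theta^*-\theta^0)\xrightarrow{d}\Pi(Z)$, where $Z\sim N(0,\Sigma)$. The $\alpha$-block of $\Sigma$ is positive definite, and the diagonal entries of its $\eta$-block are positive.*

*(ii) If $d=4$, then $\theta^*-\theta^0=O_P(n^\iota a_n)$ for every $\iota>0$.*

*(iii) If $d\ge5$, then $a_n^{-1}(\theta^*-\theta^0)\xrightarrow{P}\Pi(\nabla M_1(\theta^0))$, where $M_1$ is the second term of the risk expansion in Lemma A.3. The $\eta$-coordinates of this limit vanish.*

*In particular, let $h_s^0=h\sqrt{\alpha_s^0}$ and $\lambda_s^0=h^2\beta_s^0$. For $d\ne4$,*
$$\frac{\bar h_s^*-h_s^0}{h_s^0}=O_P(a_n),\quad\bar\lambda_s^*-\lambda_s^0=O_P(h^2a_n),\quad(\tilde h_s^*)^{-2}=O_P(a_n),\quad1-\tilde\lambda_s^*=O_P(a_n).$$

**REMARK 3.2.** The relative rates compare as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
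|---|---|---|---|---|---|
| CLLL | $m_n^2n^{-1/10}$ | $m_n^{5/2}n^{-1/6}$ | $m_n^{5/2}n^{-1/7}$ | $m_n^{5/2}n^{-1/8}$ | $m_n^{5/2}n^{-1/(d+4)}$ |
| Theorem 3.1 | $n^{-1/10}$ | $n^{-1/6}$ | $n^{-3/14}$ | $n^{-1/4+\iota}$ | $n^{-2/(d+4)}$ |

For $d\le3$ the rate is exact, because the $(\alpha,\beta)$-part of $\Pi(Z)$ can vanish only if $Z_\alpha=0$. That part is normal if all $\beta_s^0$ are positive. For $d\ge5$, an example with a nonzero limit follows the proof of Lemma A.3, so the rate cannot be improved in general. For $d=4$ we prove only the upper bound.

**REMARK 3.3.** Limits of the form $\Pi(Z)$ are familiar from estimation on a boundary (cf. Andrews, 1999). The matrix $A$ is block diagonal between $(\alpha,\beta)$ and $\eta$. Hence the $\eta$-part of $\Pi(Z)$ vanishes exactly when all coordinates of $Z_\eta$ are nonnegative. If $d\le3$ and an irrelevant covariate is present, the portmanteau theorem gives $\limsup_n\mathsf P(\eta^*=0)\le1/2$. For example, with $d=1$ and a single irrelevant covariate that is continuous, $\tilde h^*$ is only of order $n^{1/20}$ with limiting probability one half.

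**REMARK 3.4.** The bias (3.2) differs from formula (3.2) of CLLL. Direct differentiation gives, at $t=Q(\bar x)$,
$$-\partial_s^2G/\xi=\partial_s^2Q+2\,\partial_sQ\,\partial_s\xi/\xi-(\partial_sQ)^2F''(t|\bar x)/f_e.$$
Their formula omits the last term. It also linearizes $F$ across categories, although the quantile differences between categories do not shrink. When the two formulas lead to different minimizers, Theorem 3.1 shows that CV converges to the one defined here.

The estimator $\widehat Q(x;\theta^0)$ is an oracle: it ignores $\tilde X$ and uses the optimal parameters. Its error is of order $h^2$. The next result bounds the distance of the feasible estimator from it.

**THEOREM 3.2.** *Under Assumptions 1–4, for every fixed $x$ in the support with $\bar x^c$ interior and every $\iota>0$,*
$$\widehat Q(x;\theta^*)-\widehat Q(x;\theta^0)=O_P(n^\iota a_nh^2).$$

## 4 Conclusions

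Under Assumptions 1–4, the non-smooth check loss costs nothing in the exponent of the convergence rate of the CV smoothing parameters. Three questions remain open: whether the factor $n^\iota$ is needed when $d=4$, whether the results extend to kernels that are flat at the ends of their support, and what happens when (2.1) is weakened.

## Appendix A: Proofs of the Asymptotic Results

An event is *negligible* if its probability is $O(n^{-D})$ for every $D$. Following Erdős, Knowles and Yau (2013), we write $V\prec V'$ if $\{|V|>n^\iota V'\}$ is negligible for every $\iota>0$, uniformly in all deterministic parameters. Such bounds survive unions over polynomially many events. The variables to which we apply expectations are bounded by a fixed power of $n$ plus the number of observations. The bounds therefore pass through integrals and conditional expectations. Terms that are $\prec n^{-D}$ for all $D$ are dropped.

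In the lemmas, the sample is replaced by a Poisson process $\omega$ of points $z=(x,y)$, whose intensity $\mu$ is $n$ times the law of $(X,Y)$. Let $N=nH$, and let $c_0>0$ be a small constant. For $x$ with $\bar x^c$ at least a fixed distance from the boundary, write $Q=Q(\bar x)$ and define
$$S(t)=\sum_{z'\in\omega}K(x,x')[I(y'\le t)-\tau],\qquad q(\ell)=\inf\{t\ge Q-c_0:S(t)\ge\ell\}\wedge(Q+c_0),$$
$$g=n\mathsf E[K(x,X)F'(Q|\bar X)],\qquad L=-S(Q)/g,\qquad r(\ell)=q(\ell)-Q-L-\ell/g.$$
Then $g\asymp N$. The truncated estimation error is $\zeta=q(0)-Q=L+r$, where $r=r(0)$ is the Bahadur remainder.

In any sum over $z\in\omega$, the quantities attached to $x$ are computed with $z$ deleted. With $\psi=\tau-I(e\le0)$, put
$$\mathcal L(\theta)=\sum_{z\in\omega}W[\rho_\tau(e-\zeta)-\rho_\tau(e)],\qquad U(\theta)=\sum_{z\in\omega}W[-\psi L+\tfrac12f_eL^2],\qquad T=\mathcal L-U.$$

Let $\Theta_0$ be a small fixed neighborhood of $\theta^0$ in the parameter space. It lies in $\Theta_n$ for large $n$, and on it $N\asymp h^{-4}$. For $\theta\in\Theta_0$, write
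$$\Delta=|\theta-\theta^0|,\qquad\Delta_+=\Delta\vee a_n,\qquad[\![V]\!]=V(\theta)-V(\theta^0).$$
Assumptions 1–4 are in force in all lemmas.

**LEMMA A.1.** *There are a deterministic set $\Theta_n'\subset\Theta_n$ of polynomial size and a map $\theta\mapsto\theta'\in\Theta_n'$ that fixes $\theta^0$ and satisfies $|\theta-\theta'|\le n^{-2}$, such that, simultaneously for all $\theta\in\Theta_n$,*
$$n\,\mathrm{CV}(\theta)-\sum_{z\in\omega}W\rho_\tau(e)-\mathcal L(\theta')\prec N^{-1/10}.$$

**LEMMA A.2.** *Uniformly on $\Theta_n$, $2h^d\mathsf E\mathcal L=(1+o(1))M$ and $\mathcal L-\mathsf E\mathcal L\prec n^{-\epsilon/2}\mathsf E\mathcal L$.*

**LEMMA A.3.** *There are $C^2$ functions $M_1,M_2$, free of $n$ and with zero $\eta$-gradient at $\eta=0$, such that on $\Theta_0$*
$$2h^d\mathsf E\mathcal L-M-h^2M_1-h^4M_2\prec ha_n^2.$$
*Here $M_j=0$ when $2j>d$.*

**LEMMA A.4.** *On $\Theta_0$,*
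$$h^d[\![T-\mathsf ET]\!]\prec h^{1/18}\Delta_+^2+I(d=4)\,a_n^{3/2}\Delta_+^{1/2}.$$

**LEMMA A.5.** *There is a statistic $Z_n$ such that, on $\Theta_0$,*
$$2h^d[\![U-\mathsf EU]\!]-h^{d/2}(\theta-\theta^0)^\intercal Z_n\prec h^{1/4}\Delta_+^2.$$
*When computed from the sample of fixed size $n$, $Z_n\xrightarrow{d}N(0,\Sigma)$.*

**PROOF OF THEOREM 3.1.** *Step 1: the function $M$.* Let $\chi_s(\tilde x,\tilde x')$ be the derivative of $\log\tilde K$ in $\eta_s$ at $\eta=0$. It equals $[k_0'(0)/k_0(0)](\tilde x_s'-\tilde x_s)^2$ for a continuous coordinate and $-I(\tilde x'_s\ne\tilde x_s)$ for a discrete one. Near $\eta=0$, the function $R_j$ is $C^2$ and
$$R_j=1+\tbinom j2\operatorname{Var}[\eta^\intercal\chi(\tilde x,\tilde X)]+o(|\eta|^2). \tag{A.1}$$
This variance is positive definite in $\eta$, since the $\chi_s$ are nonconstant functions of distinct coordinates and the density is positive on a product set.

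As in Hall, Li and Racine (2007), $R_2>1$ for $\eta\ne0$, because $\tilde K(\tilde x,\cdot)$ is then nonconstant. Moreover, $R_2$ is continuous and of order $\prod_s(\tilde h_s\wedge1)^{-1}$.

The function $M(\alpha,\beta,0)$ is a positive definite quadratic form plus a positive multiple of the convex function $\prod_s\alpha_s^{-1/2}$. It follows that $M$ has a unique minimizer $\theta^0$, that $\eta^0=0$, and that $M(\theta)\to M(\theta^0)$ implies $\theta\to\theta^0$. By (A.1), $\nabla_\eta M(\theta^0)=0$, and $A$ is block diagonal and positive definite.

*Step 2: expansion of the criterion.* The process $\omega$ has exactly $n$ points with probability of order $n^{-1/2}$, and it is then an i.i.d. sample. So every negligible event remains negligible for the original sample, with the Poisson expectations kept as centering constants. We apply the lemmas simultaneously on $\Theta_n'$.

Lemmas A.1 and A.2 give $M((\theta^*)')\le(1+o_P(1))M(\theta^0)$, so $\theta^*\to\theta^0$ in probability. Put $u=\theta-\theta^0$ and
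$$Z_n'=a_n^{-1}[h^{d/2}Z_n+h^2\nabla M_1(\theta^0)]=O_P(1).$$
Lemmas A.1 and A.3–A.5 give, uniformly on any shrinking neighborhood of $\theta^0$,
$$\begin{aligned}2nh^d[\![\mathrm{CV}]\!]={}&u^\intercal\nabla M(\theta^0)+\tfrac12u^\intercal Au+a_nu^\intercal Z_n'\\&+o_P(\Delta_+^2)+I(d=4)O_P(n^\iota a_n^{3/2}\Delta_+^{1/2}).\end{aligned} \tag{A.2}$$
The first term on the right is nonnegative, and the left side is nonpositive at $\theta^*$. Hence $\theta^*-\theta^0=O_P(a_n)$ if $d\ne4$, and (ii) holds if $d=4$.

*Step 3: the limit.* Let $d\ne4$, $v^*=(\theta^*-\theta^0)/a_n$ and $p(v)=\frac12v^\intercal Av+v^\intercal Z_n'$. Comparing $\theta^*$ with $\theta^0+a_n\Pi(Z_n')$ in (A.2) gives
$$a_n^{-1}v^{*\intercal}\nabla M(\theta^0)+p(v^*)\le p(\Pi(Z_n'))+o_P(1).$$
Each summand of $v^{*\intercal}\nabla M(\theta^0)$ is nonnegative, so $v^*$ is within $O_P(a_n)$ of $\mathcal K$. Strong convexity now gives $v^*=\Pi(Z_n')+o_P(1)$. For $d\le3$ we have $Z_n'=Z_n+o(1)$, and for $d\ge5$ we have $Z_n'=\nabla M_1(\theta^0)+o_P(1)$. Since $\Pi$ is continuous, the limits in (i) and (iii) follow. The last claim in (iii) follows from $\nabla_\eta M_1(\theta^0)=0$ and the block structure of $A$.

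*Step 4: nondegeneracy.* It suffices to consider the first term of (3.4). Outside the support of $k_{\alpha^0}$,
$$\sum_sc_s\partial_{\alpha_s}\Gamma^\infty=\mathsf EW(\bar x,\tilde X)\,(k_\alpha*k_\alpha)(u)\sum_sc_s\partial_{\alpha_s}\log(k_\alpha*k_\alpha)(u).$$
The $s$-th logarithmic derivative depends only on $u_s$ and is unbounded as $u_s\uparrow2\sqrt{\alpha_s^0}$. So the expression vanishes almost everywhere only if $c=0$.

Next, $\partial_{\eta_s}\Gamma^\infty$ is a combination of the linearly independent functions $k_\alpha$ and $k_\alpha*k_\alpha$. Let $\chi_s^\circ(\tilde x,\tilde x')=\chi_s(\tilde x,\tilde x')-\mathsf E\chi_s(\tilde x,\tilde X)$. The coefficient of $-k_\alpha$ is
$$W(\bar x,\tilde x)\chi_s^\circ(\tilde x,\tilde x')+W(\bar x,\tilde x')\chi_s^\circ(\tilde x',\tilde x).$$
Since $\chi_s^\circ>0$ near the diagonal, this coefficient is positive on a set of positive measure. □

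**PROOF OF THEOREM 3.2.** Use the bracketing (B.12) and Lemma B.1 below, simultaneously on $\Theta_n'$. They give $\widehat Q(x;\theta)-\widehat Q(x;\theta^0)\prec h^4+h^2\Delta$, simultaneously for all $\theta$ near $\theta^0$. Pass to the fixed sample size as in Step 2, apply Theorem 3.1, and note that $h^2\le a_n$. □

## Appendix B: Proofs of the Technical Lemmas

We use four standard tools.

First, Bernstein's inequality gives, for $|\phi|\le c$,
$$\sum_{z\in\omega}\phi(z)-\int\phi\,d\mu\prec\Big(\int\phi^2d\mu\Big)^{1/2}+c. \tag{B.1}$$

Second, let $D_z$ denote the change caused by adding $z$ to $\omega$. For polynomially bounded $u$, put $\mathcal I(u)=\sum_{z\in\omega}u(z,\omega-z)-\int u(z,\omega)\mu(dz)$. The Mecke equation states that $\mathsf E\mathcal I(u)=0$. The isometry for the Kabanov–Skorohod integral states that
$$\mathsf E\mathcal I(u)^2=\int\mathsf Eu(z)^2\mu(dz)+\iint\mathsf E[D_{z'}u(z)\,D_zu(z')]\mu(dz)\mu(dz'). \tag{B.2}$$
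See Last (2016) for both. By the Mecke equation and its bivariate form, a bound $\prec$ that is uniform in one or two fixed points holds simultaneously at the points of $\omega$, with those points deleted.

Third, for martingale differences $d_j$, let $\mathcal V=\sum_j(d_j^2+\mathsf E[d_j^2|\text{past}])$. Theorem 2.1 of Bercu and Touati (2008) states that $\mathsf P(|\sum d_j|\ge a,\ \mathcal V\le v)\le2e^{-a^2/(2v)}$. Taking a union over dyadic $v$ gives
$$\sum_jd_j\prec\mathcal V^{1/2}. \tag{B.3}$$

Fourth, divide the range of the continuous covariates into $O(1/H)$ boxes, called *cells*, with sides of order $\bar h_s$ and $\tilde h_s\wedge1$. On $\Theta_0$ one partition serves for all $\theta$. Each cell has $\mu$-measure $O(N)$. A *cell sum* $V_{\mathcal C}$ is the part of a sum or integral with $x\in\mathcal C$. Our cell sums depend on $\omega$ only in boundedly many neighboring cells, so they split into boundedly many independent families. Rosenthal's inequality, with arbitrarily high moments, gives
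$$V_{\mathcal C}\prec c,\quad\operatorname{Var}V_{\mathcal C}\prec v\quad\Longrightarrow\quad\sum_{\mathcal C}(V_{\mathcal C}-\mathsf EV_{\mathcal C})\prec(v/H)^{1/2}+c. \tag{B.4}$$

Finally, let $I_x(y')=I(|y'-Q(\bar x)|\le n^\iota N^{-1/2})$. Here $\iota>0$ is fixed but arbitrarily small, so the powers of $n^\iota$ that it produces are absorbed in $\prec$.

The first lemma follows the argument of Bahadur (1966).

**LEMMA B.1.** *For possibly random levels $\ell,\ell'\prec N^{1/2}$,*
$$L\prec N^{-1/2},\qquad r(\ell)\prec N^{-3/4},\qquad r(\ell)-r(\ell')\prec N^{-1}(1+|\ell-\ell'|)^{1/2}.$$
*On $\Theta_0$, with $\Lambda=(1+\Delta N^{1/2})^{1/2}$,*
$$[\![L]\!]\prec\Delta N^{-1/2},\qquad[\![q(\ell)]\!]\prec\Lambda^2/N,\qquad[\![r(\ell)]\!]\prec\Lambda/N.$$
*Moreover, $D_{z'}\zeta\prec1/N$ and $D_{z'}r\prec1/N$. If $I_x(y')=0$, then outside a negligible event*
$$D_{z'}r=r(\ell_{z'})-r(0),\qquad\ell_{z'}=K(x,x')[\tau-I(y'\le Q)]. \tag{B.5}$$

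**PROOF.** By the symmetry of $k$, (2.1) and (3.1),
$$\mathsf ES(Q)=O\Big(N\sum_s\bar h_s^2+N\sum_s\bar\lambda_s\Big)=O(m_nN^{1/2}).$$
So (B.1) bounds $L$. Let $\mathcal E(t)=S(t)-S(Q)-g(t-Q)$. Apply (B.1) on a grid of mesh $1/N$, and use the monotonicity of $S$ between grid points. Simultaneously for $t,t'$ within $c_0$ of $Q$,
$$\mathcal E(t)-\mathcal E(t')\prec1+(N|t-t'|)^{1/2}+N|t-t'|(|t-Q|+|t'-Q|). \tag{B.6}$$
Taking $t'=Q$ and $t=Q\pm n^\iota N^{-1/2}$ shows that $q(\ell)-Q\prec N^{-1/2}$. On that range, the last term of (B.6) is dominated by the second. The jumps of $S$ are bounded, so $S(q(\ell))=\ell+O(1)$. Equivalently,
$$g\,r(\ell)=-\mathcal E(q(\ell))+O(1). \tag{B.7}$$
This bounds $r(\ell)$. Also, $u=N|q(\ell)-q(\ell')|$ satisfies $u\prec1+|\ell-\ell'|+u^{1/2}$, and hence $u\prec1+|\ell-\ell'|$. Now (B.6) and (B.7) bound $r(\ell)-r(\ell')$.

On $\Theta_0$, $K$ is Lipschitz in $\theta$. Substitute $\bar x_s'^c=\bar x_s^c+\bar h_su_s$, and use a second-order Taylor formula for $\mathsf ES(Q)$. This shows that $h^4g$ and $h^2\mathsf ES(Q)$ have bounded first and second derivatives in $\theta$. So $[\![g]\!]=O(\Delta N)$, and (B.1) bounds $[\![L]\!]$.

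The grid argument, applied to the positive and negative parts of $[\![K]\!]$, gives $[\![\mathcal E(t)]\!]\prec\Delta N^{1/4}$ for $t-Q\prec N^{-1/2}$. By (B.7), $u=N|[\![q(\ell)]\!]|$ satisfies $u\prec\Lambda^2+u^{1/2}$. Hence $u\prec\Lambda^2$ and $N[\![r(\ell)]\!]\prec\Lambda+\Delta N^{1/4}\prec\Lambda$.

Adding a point changes $S$ by at most a constant $C$, so the new value of $q(0)$ lies in $[q(-C),q(C)]$. This bounds $D_{z'}\zeta$ and $D_{z'}r$. If $I_x(y')=0$, the new function is $S-\ell_{z'}$ within $n^\iota N^{-1/2}$ of $Q$, which gives (B.5). □

We now introduce the edge strips. Fix a small $\delta_0$. For $\delta\le\delta_0$, a *$\delta$-strip* of $(x,\theta)$ is the set $\mathcal A$ of all $z'$ such that:

- $y'>Q+c_0$, and $x'$ has the same categories as $x$;
- $\pm(\bar x_s'^c-\bar x_s^c)/\bar h_s\in[1-2\delta,1-\delta]$, for one prescribed $s$ and one prescribed sign;
- every other continuous coordinate of $x'$ is within half a bandwidth of that of $x$.

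Let $\mathsf E_{\mathcal A}$ denote expectation given $\omega$ outside $\mathcal A$, and put $\sigma=(N\delta^3)^{1/2}$.

**LEMMA B.2.** *Let $\sigma\ge1$, and let $\ell,\ell'$ be bounded and deterministic. Then*
$$\mathsf E_{\mathcal A}[r(\ell)-r(\ell')]\prec|\ell-\ell'|N^{-1}\sigma^{-1/2}. \tag{B.8}$$
*If $\mathcal A$ is a $\delta$-strip of $(x,\theta^0)$ and $\Delta\le c_1\delta$, with $c_1$ a small constant, then*
$$\mathsf E_{\mathcal A}[\![r(\ell)-r(\ell')]\!]\prec N^{-1}\Lambda/\sigma. \tag{B.9}$$

**PROOF.** For small $c_0$, $\mathsf P(Y>Q+c_0|X=x')$ is bounded below on the strip, so $\mu(\mathcal A)\asymp N\delta\ge N^{2/3}$. Condition also on the number $m$ of points in $\mathcal A$. Outside a negligible event $m\asymp N\delta$, and the points are i.i.d.

Within $c_0$ of $Q$, each of these points contributes the constant $-\tau K(x,x')$ to $S$. Therefore
$$r(\ell)=\hat r(\ell+V),\qquad V=\tau\sum_{z'\in\omega\cap\mathcal A}\{K(x,x')-\mathsf E[K|\mathcal A]\},$$
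where the function $\hat r$ is fixed by the conditioning. The weights in $\mathcal A$ are $O(\delta)$, so $V\prec\sigma$.

Because $k_0'(1)<0$, each weight has, given the other coordinates, a density at least $c/\delta$ on an interval of length $c\delta$. So it is a mixture in which a uniform law on such an interval has a fixed positive weight. Outside a negligible event, at least $c'm$ weights come from these uniform components. Their sum has a unimodal density bounded by $C/(\delta\sqrt m)$. Hence the total variation distance between the laws of $V+\ell$ and $V+\ell'$ is at most $C|\ell-\ell'|/\sigma$, up to a negligible term.

Let $\Xi$ be a function fixed by the conditioning, and let $\kappa$ be deterministic. Truncating $\Xi$ at $n^\iota\kappa$ gives
$$\Xi(V+\ell),\ \Xi(V+\ell')\prec\kappa\quad\Longrightarrow\quad\mathsf E_{\mathcal A}[\Xi(V+\ell)-\Xi(V+\ell')]\prec\kappa|\ell-\ell'|/\sigma. \tag{B.10}$$
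Take $\Xi=\hat r-\hat r(0)$. By Lemma B.1, $\Xi(V+\ell)=r(\ell)-r(-V)\prec\sigma^{1/2}/N$. This proves (B.8).

If $\Delta\le c_1\delta$, the same facts about the weights in $\mathcal A$ hold under $\theta$. Mark quantities at $\theta^0$ by a superscript $0$. Split the points into two halves, so that $V=V_1+V_2$ and $V^0=V_1^0+V_2^0$. Then $V_1-V_1^0\prec\Delta N^{1/2}$. Write
$$[\![r(\ell)]\!]=\{\hat r(\ell+V_1+V_2)-\hat r^0(\ell+V_1+V_2^0)\}+\{\hat r^0(\ell+V_1+V_2^0)-\hat r^0(\ell+V_1^0+V_2^0)\}.$$
The inserted term equals $r^0(\ell+V_1-V_1^0)$, so both braces are $\prec\Lambda/N$ by Lemma B.1. Given the second half, the first brace is a function of $\ell+V_1$. Given the first half, the second is a function of $\ell+V_2^0$. Since (B.10) also holds for each half, (B.9) follows. □

The next lemma is a weighted version of the moment bound of Bousquet, Klochkov and Zhivotovskiy (2020). We use their proof by nested partitions, which builds on Feldman and Vondrák (2019).

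**LEMMA B.3.** *Let $Y_1,\dots,Y_m$, $m\le n^2$, be independent, possibly conditionally on other variables. Let $\phi_i(Y_i,v)$ have mean zero for each $v$, vanish at $v=0$, and be Lipschitz in $v$ with constant $A_i(Y_i)$. Let $v_i\prec\kappa$ be free of $Y_i$. Suppose that replacing $Y_j$ by an independent copy $Y_j'$ changes $v_i$ by $\prec B_j(Y_j)+B_j(Y_j')$. Then*
$$\sum_i\phi_i(Y_i,v_i)\prec\|A\|(\kappa+\|B\|),\qquad\text{where }\|A\|^2=\sum_i(A_i^2+\mathsf EA_i^2).$$

**PROOF.** Take nested partitions of the indices, from singletons at level $0$ to one block, merging at most two blocks at a time. There are $O(\log n)$ levels. Let $v_i^l$ be $v_i$ averaged over the variables in the level-$l$ block of $i$, so that $v_i^0=v_i$.

Suppose that blocks $P$ and $P'$ merge at level $l+1$, and use subscripts for norms restricted to a block. For $i\in P$, apply (B.3) to the Doob martingale in the variables of $P'$. This gives $v_i^l-v_i^{l+1}\prec\|B\|_{P'}$.

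Given the variables outside $P$, the terms $\phi_i(Y_i,v_i^l)-\phi_i(Y_i,v_i^{l+1})$, $i\in P$, are independent and centered. By (B.3), their sum is $\prec\|A\|_P\|B\|_{P'}$. Sum over blocks by the Cauchy–Schwarz inequality, and then over levels. At the top level, (B.3) gives $\|A\|\kappa$. □

We always apply Lemma B.3 conditionally on all covariates and on the responses of the points that are not being summed.

Let $\Psi(e,v)=\int_0^v[I(e\le t)-I(e\le0)]dt$ and $\bar\Psi(v)=\int_0^v[F(Q+t|\bar x)-\tau]dt$. The identity of Knight (1998), $\rho_\tau(e-v)-\rho_\tau(e)=-\psi v+\Psi(e,v)$, gives $T=\sum W(t_1+t_2+t_3)$, where
$$t_1=-\psi r,\qquad t_2=\Psi(e,\zeta)-\bar\Psi(\zeta),\qquad t_3=\bar\Psi(\zeta)-\tfrac12f_eL^2.$$
Note that
$$t_3=\{\bar\Psi(\zeta)-\tfrac12f_e\zeta^2\}+\tfrac12f_er(L+\zeta), \tag{B.11}$$
where the function in braces has derivative $O(\zeta^2)$. Also put $\mathrm{osc}=q(n^{-2})-q(-n^{-2})$.

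**LEMMA B.4.** *On $\Theta_n$, the cell sums of $U$ are $\prec1$. The cell sums of $T$ and of $\sum W\,\mathrm{osc}$ are $\prec N^{-1/10}$.*

**PROOF.** For $\psi L$, use Lemma B.3 with $A_i=C$, $B_j=1/N$ and $\kappa=N^{-1/2}$. The terms $L^2\prec1/N$ and $t_3\prec N^{-5/4}$ can be summed directly. For $t_2$, truncate its second argument at $n^\iota N^{-1/2}$, and take $A_i=C[I_{X_i}(Y_i)+n^\iota N^{-1/2}]$. Then $\|A\|\prec N^{1/4}$, and the cell sum is $\prec N^{-1/4}$.

For $t_1$, let $\delta=N^{-1/5}$, so that $\sigma=N^{1/5}$. Cut the cell into $O(1/\delta)$ slabs $\{s_p\le\bar x_1^c<s_{p+1}\}$ of width $\delta\bar h_1$. Let $\mathcal F_p$ be generated by the points with first coordinate at most $s_p+(1-2\delta)\bar h_1$. For $x$ in slab $p$, put $\bar r=\mathsf E[r|\mathcal F_p]$.

The sum of $W\psi(r-\bar r)$ over slab $p$ is $\mathcal F_{p+3}$-measurable and has mean zero given $\mathcal F_p$. By Lemma B.3, it is
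$$\prec(N\delta)^{1/2}\{N^{-3/4}+N^{-1}(N\delta)^{1/2}\}\prec\delta.$$
Apply (B.3) within each residue class of $p$ modulo 3. The total over all slabs is $\prec\delta^{1/2}=N^{-1/10}$.

The region averaged out in $\bar r$ contains a $\delta$-strip of $x$. By (B.5) and (B.8),
$$D_{z'}\bar r\prec N^{-1}\{N^{-1/10}+\sup_{x\in\mathcal C}I_x(y')\}.$$
Given $x'$, the supremum equals one with probability $\prec N^{-1/4}$, because $Q$ is Lipschitz and $\bar h_s\prec N^{-1/4}$ by (3.1). Lemma B.3 now applies with $\|A\|\prec N^{1/2}$, $\|B\|\prec N^{-3/5}$ and $\kappa=N^{-3/4}$. It bounds the cell sum of $W\psi\bar r$ by $\prec N^{-1/10}$.

Finally, $\mathrm{osc}\prec1/N$ by Lemma B.1, and $\mathsf E[\mathrm{osc}|\mathcal F_p]\prec n^{-2}/N$ by (B.8). Its slab sums are $\prec\delta$, so the same martingale argument applies. □

**PROOF OF LEMMA A.1.** The weight $K$ is Lipschitz in the reciprocal bandwidths and the $\lambda$'s, and these lie in $[0,n]$. So there is a net of polynomial size, containing $\theta^0$, with $|\theta-\theta'|\le n^{-2}$, $H(\theta')\asymp H(\theta)$ and $\sup|K_\theta-K_{\theta'}|\le n^{-4}$. Outside a negligible event, $\sup_t|S_\theta-S_{\theta'}|<n^{-2}$.

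Any minimizer $t$ of the weighted check loss satisfies $S_\theta(t-)\le0\le S_\theta(t)$. By Lemma B.1, the truncation in $q_{\theta'}(\pm n^{-2})$ is inactive. Hence
$$q_{\theta'}(-n^{-2})\le\widehat Q(x;\theta)\le q_{\theta'}(n^{-2}). \tag{B.12}$$
As $\rho_\tau$ is 1-Lipschitz, the quantity in the lemma is bounded in absolute value by $\sum W\,\mathrm{osc}$ at $\theta'$. Its cell sums are nonnegative, are $\prec N^{-1/10}$, and have means $\prec n^{-2}$. Their variances are therefore $\prec n^{-2}$, and (B.4) completes the proof. □

**PROOF OF LEMMA A.2.** The terms $\psi L$, $t_1$ and $t_2$ integrate to zero in $y$. By the Mecke equation,
$$\mathsf E\mathcal L-\tfrac n2\mathsf E[Wf_eL^2]\prec nN^{-5/4}.$$
By (3.1), $\bar h_s$ and $\bar\lambda_s$ tend to zero uniformly on $\Theta_n$. Factorizing by (2.1) and using Taylor's formula gives
$$\mathsf EL=h^2b+o(h^2|(\alpha,\beta)|),\qquad\operatorname{Var}L=h^4\varsigma^2(1+o(1))\asymp1/N.$$
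Since $nh^{d+4}=1$, Assumption 3(ii) yields the first claim, and also $\mathsf E\mathcal L\ge c/H$. Lemma B.4 and (B.4) give $\mathcal L-\mathsf E\mathcal L\prec H^{-1/2}$. The second claim follows from $H\le n^{-\epsilon}$. □

**PROOF OF LEMMA A.3.** We have $\mathsf E\mathcal L=n\mathsf E[W\bar\Psi(\zeta)]$, and for fixed $x$,
$$\mathsf E\bar\Psi(\zeta)=\int_{-c_0}^{c_0}[F(Q+t|\bar x)-\tau]\,[\mathsf P(S(Q+t)<0)-I(t<0)]\,dt. \tag{B.13}$$
Put $t=h^2v$. By Lemma B.1, only $|v|\le n^\iota$ matters. The variable $S(Q+t)/\mathsf E\tilde K$ is compound Poisson, with cumulants
$$\kappa_j=R_j\,n\mathsf E\{\bar K^j[I(Y\le Q+t)-\tau]^j\}=O(N),\qquad\kappa_2\asymp N.$$
The uniform component of the weights in a $\delta_0$-strip bounds the modulus of its characteristic function by $\exp\{-cN(u^2\wedge1)\}$ for all $u$.

Let $\varkappa_j=\kappa_j/\kappa_2^{j/2}$. After standardization, the logarithm of the characteristic function is
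$$-u^2/2+\varkappa_3(iu)^3/6+\varkappa_4(iu)^4/24+O(N^{-3/2}|u|^5).$$
Use this expansion for $|u|\le N^{1/20}$ and the preceding bound elsewhere. Esseen's smoothing inequality with cutoff $N^{3/2}$ then gives
$$\mathsf P(S(Q+t)<0)=\Phi(y)-\frac{\varkappa_3}6\Phi^{(3)}(y)+\frac{\varkappa_4}{24}\Phi^{(4)}(y)+\frac{\varkappa_3^2}{72}\Phi^{(6)}(y)+O(h^6),$$
where $y=-\kappa_1/\sqrt{\kappa_2}$ and $\Phi$ is the standard normal distribution function.

By Taylor's formula and Assumption 2, $h^2\kappa_1$ and $h^4\kappa_j$, $j=2,3,4$, are polynomials in $h$ up to errors $O(n^{C\iota}h^{(d\wedge4)+1})$. Odd powers vanish because $k$ is even. The coefficients are polynomials in $v$ and are $C^2$ in $\theta$, uniformly in $x$. They depend on $\eta$ only through $R_2,R_3,R_4$. The leading term of $y$ is $y_0=(b-v)/\varsigma$. Therefore
$$\mathsf P(S(Q+t)<0)=\Phi(y_0)+\Phi'(y_0)\{h^2p_1(v)+h^4p_2(v)\}+O(n^{C\iota}ha_n^2),$$
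where $p_1,p_2$ are polynomials of the same kind, and terms of the order of the error are omitted.

Insert this in (B.13), expand $F$ in $t$, and extend the integrals of the explicit terms to all real $v$. The leading term is $h^4f_e(b^2+\varsigma^2)/2$. Integrating over $x$ gives the expansion, and (A.1) gives the claim about the $\eta$-gradients. □

*An example with a nonzero limit for $d\ge5$.* Let $\bar X$ be uniform on a cube, with $d_3=0$. Let $\tau=1/2$, let $e$ be independent of $X$ and standard normal, and let $Q(\bar x)=m^{-2}\sum_s\cos(m\bar x_s)$. Then $b=-\frac{\mu_2}2\sum_s\alpha_s\cos(m\bar x_s)$. By the Riemann–Lebesgue lemma, Assumption 3(ii) holds for large $m$ whenever $\mathsf EW>0$, and $\alpha^0$ has a positive limit as $m\to\infty$.

In the expansion above, the only correction of order $h^2$ that is unbounded in $m$ comes from $\kappa_1$. It replaces $b$ by $b+h^2b_1$, where $b_1=\frac{\mu_4}{24}m^2\sum_s\alpha_s^2\cos(m\bar x_s)$. Hence, locally in $C^1$ and for some $c>0$,
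$$M_1=2\mathsf E[Wf_ebb_1]+O(1)=-cm^2\Big\{\sum_s\alpha_s^3+o(1)\Big\}.$$
So $\nabla_\alpha M_1(\theta^0)\ne0$ for large $m$, and the limit in Theorem 3.1(iii) is nonzero.

**PROOF OF LEMMA A.4.** We bound the variance of a cell sum of $[\![T]\!]$. Note that $\Lambda=O(N^{1/4})$.

By (B.11) and Lemma B.1, $[\![t_3]\!]\prec\Lambda N^{-3/2}$. Its cell sum therefore has variance $\prec\Lambda^2/N$. Next,
$$[\![t_2]\!]\prec\{I_x(y)+N^{-1/2}\}\Lambda^2/N,\qquad D_{z'}[\![t_2]\!]\prec\{I_x(y)+N^{-1/2}\}/N.$$
By (B.2), the corresponding variance is $\prec\Lambda^4N^{-3/2}+N^{-1}\prec\Lambda^2/N$.

For $t_1$, the first term of (B.2) is $\prec\Lambda^2/N$. The second is at most a constant times the integral, over $x,x'\in\mathcal C$, of
$$\Omega(z,z')=\big|\mathsf E\{D_{z'}[\![r_x]\!]\,D_z[\![r_{x'}]\!]\}\big|,$$
where the subscript on $r$ shows the evaluation point. Let $\varrho=\max_s|\bar x_s^c-\bar x_s'^c|/h$, and let $s$ attain the maximum. The measure $\mu\otimes\mu$ gives $\varrho$ a density $O(N^2\varrho^{d-1})$ on a bounded interval. Take $\delta=c\varrho$, with $c$ small, so that $\sigma\asymp(N\varrho^3)^{1/2}$. We prove two bounds on $\Omega$. Both follow from $\Omega\prec N^{-2}$ if $\sigma<1$, so assume that $\sigma\ge1$.

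*Arbitrary pairs.* Expand the product into four terms, each involving one window at $x$ and one at $x'$. In coordinate $s$, the two windows are intervals whose centers are $\varrho h$ apart. Whatever their lengths, one of them protrudes beyond the other by at least $\varrho h$. It therefore has a $\delta$-strip on which the other kernel vanishes. The other factor does not depend on the points in that strip. Averaging over the strip and using (B.5) and (B.8) gives
$$\Omega\prec N^{-2}\{\sigma^{-1/2}+I_x(y')+I_{x'}(y)\}. \tag{B.14}$$

*Pairs with $\varrho\ge C_1\Delta$, for a large constant $C_1$.* Choose $\delta$-strips $\mathcal A$ of $(x,\theta^0)$ and $\mathcal A'$ of $(x',\theta^0)$ in coordinate $s$, each on the side facing away from the other point. The strip $\mathcal A$ misses both windows at $x'$, and $\mathcal A'$ misses both windows at $x$. By independence on disjoint sets,
$$\Omega=\big|\mathsf E\{\mathsf E_{\mathcal A}D_{z'}[\![r_x]\!]\cdot\mathsf E_{\mathcal A'}D_z[\![r_{x'}]\!]\}\big|.$$
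Suppose that $I_x(y')=0$, and let $\ell$ and $\ell^0$ be the levels in (B.5) at $\theta$ and $\theta^0$. Holding $\ell$ fixed inside the double brackets,
$$D_{z'}[\![r_x]\!]=[\![r(\ell)-r(0)]\!]+r^0(\ell)-r^0(\ell^0),\qquad\ell-\ell^0=O(\Delta).$$
By Lemma B.2, its $\mathsf E_{\mathcal A}$-average is $\prec N^{-1}(\Lambda/\sigma+\Delta\sigma^{-1/2})\prec N^{-1}\Lambda/\sigma$. If $I_x(y')=1$, we use the bound $1/N$. Thus
$$\Omega\prec N^{-2}\{\Lambda/\sigma+I_x(y')\}\{\Lambda/\sigma+I_{x'}(y)\}. \tag{B.15}$$

*Summation.* Given $x$ and $x'$, the two indicators are independent, with means $\prec N^{-1/2}=O(1/\sigma)$. Let $\varrho_0=C_1\Delta_+^{8/9}$. Use (B.14) for $\varrho\le\varrho_0$ and (B.15) otherwise. Since $\Lambda^2/N=O(h^2\Delta_+)$, the variance $v$ of a cell sum of $[\![T]\!]$ satisfies
$$v\prec h\varrho_0^{\,d-3/4}+h^2\Delta_+\varrho_0^{-\max(3-d,0)}.$$
For $d\ge3$ we have $\varrho_0^{d-3/4}=O(\Delta_+^2)$. Using $\Delta_+\ge a_n=h^{(d\wedge4)/2}$, we obtain
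$$\frac{h^dv}{\Delta_+^4}\prec\begin{cases}h^2\Delta_+^{-34/9}+h^3\Delta_+^{-43/9}\le2h^{1/9},&d=1,\\h^3\Delta_+^{-26/9}+h^4\Delta_+^{-35/9}\le2h^{1/9},&d=2,\\h^{d+1}\Delta_+^{-2}+h^{d+2}\Delta_+^{-3},&d\ge3.\end{cases}$$
The last expression is at most $2h^{1/2}$ if $d\ne4$, and at most $h+(a_n/\Delta_+)^3$ if $d=4$. Finally, Lemma B.4 and (B.4) give
$$h^d[\![T-\mathsf ET]\!]\prec(h^dv)^{1/2}+h^dN^{-1/10}.$$
Since $h^d\le a_n^2$, the lemma follows. □

**PROOF OF LEMMA A.5.** Let $w(x,x')=K(x,x')/g$ and $b_n=\mathsf EL$. Write $L=L_0+b_n+L_1$, where $L_0=\sum_{z'}w(x,x')\psi'$. Then $L_1$ is the centered Poisson sum of
$$w(x,x')[I(y'\le Q(\bar x'))-I(y'\le Q(\bar x))].$$
If the relevant categories agree, the bracket is nonzero with conditional probability $O(h)$. If they differ, $w=O(h^2/N)$. So this function is $O(1/N)$ and has squared $L^2(\mu)$ norm $O(h/N)$. Its increment obeys the same bounds multiplied by $\Delta$ and $\Delta^2$, respectively. By (B.1), $L_1\prec(h/N)^{1/2}$ and $[\![L_1]\!]\prec\Delta(h/N)^{1/2}$.

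Define
$$\begin{aligned}\Gamma(x,x')&=n\mathsf E[Wf_ew(X,x)w(X,x')]-W(x)w(x,x')-W(x')w(x',x),\\\gamma(x)&=n\mathsf E[Wf_eb_nw(X,x)]-W(x)b_n(x),\\U_0&=\tfrac12\sum_{z\ne z'}\Gamma(x,x')\psi\psi'+\sum_z\gamma(x)\psi.\end{aligned}$$
Inside the expectations, $W$, $f_e$ and $b_n$ are evaluated at $X$. Put $Z_n=2h^{d/2}\nabla U_0(\theta^0)$; the gradient exists almost surely.

Expanding $\int Wf_e(L_0+b_n)^2d\mu$ shows that $U-U_0$ is a deterministic term plus the four terms
$$-\sum W\psi L_1,\qquad\tfrac12\sum Wf_e\{L^2-(L_0+b_n)^2\},$$
$$\tfrac12\mathcal I\big(Wf_e(L_0+b_n)^2\big),\qquad\tfrac12\sum\psi^2\,n\mathsf E[Wf_ew^2(X,x)].$$
Consider the cell sums of their increments. The first is $\prec\Delta$ by Lemma B.3, and has variance $O(\Delta^2h)$ by (B.2) and the Cauchy–Schwarz inequality. The second is $\prec\Delta h^{1/2}$ by direct summation. In the last two, the integrands are $\prec\Delta/N$, and adding a point changes them by $\prec\Delta N^{-3/2}$. Their cell sums are thus $\prec\Delta$, with variance $\prec\Delta^2/N$ by (B.2).

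We now linearize $U_0$. The weight $w$ is Lipschitz in $\theta$ with constant $O(1/N)$. It is also $C^2$ between $\theta^0$ and $\theta$, with derivatives $O(1/N)$, unless $x'$ is within $O(\Delta h)$ of the edge of the window. The function $b_n$ has first and second derivatives $O(h^2)$. So the linearization error of $\Gamma$ is $O(\Delta/N)$ on a fraction $O(\Delta)$ of the neighboring pairs and $O(\Delta^2/N)$ on the rest. That of $\gamma$ is $O(\Delta^2h^2)$. The resulting cell sums are centered, have variance $O(\Delta^3)$, and are $\prec\Delta$ by Lemma B.3.

By (B.4), the total error in the lemma is
$$\prec h^{d/2}\Delta(h^{1/2}+\Delta^{1/2})+h^d\Delta\le3h^{1/4}\Delta_+^2.$$

It remains to prove the limit law for the sample of size $n$. The $\psi_i$ are i.i.d., are independent of the covariates, and have variance $\tau(1-\tau)$. The conditional covariance of $Z_n$ is therefore
$$4h^d\Big\{\tau^2(1-\tau)^2\sum_{i<j}\dot\Gamma(X_i,X_j)^{\otimes2}+\tau(1-\tau)\sum_i\dot\gamma(X_i)^{\otimes2}\Big\}. \tag{B.16}$$
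Put $\bar x'^c=\bar x^c+hu$. If the relevant categories agree, then $h^{-4}\dot\Gamma\to\dot\Gamma^\infty/\xi$; otherwise $h^{-4}\dot\Gamma\to0$. Also $h^{-2}\dot\gamma\to\dot\gamma^\infty$. These limits hold boundedly and almost everywhere, and $u$ ranges over a bounded set. Hence the mean of (B.16) tends to $\Sigma$. By the variance formula for $U$-statistics, its entries have variance $O(1/n)$.

With probability tending to one, every cell contains $O(N)$ observations. Given such covariates, $Z_n$ is a sum of $O(h^{-d})$ centered cell terms with a dependency graph of bounded degree. Each is a quadratic plus a linear form in the bounded variables $\psi_i$, and has fourth moment $O(h^{2d})$.

For a sum with such a dependency graph, the Kolmogorov distance of the standardized sum from $N(0,1)$ is at most a constant times the number of terms times the largest standardized third absolute moment (Chen and Shao, 2004). This bound is $O(h^{d/2})$ for every linear combination of $Z_n$ with positive limiting variance. The other linear combinations tend to zero in probability. The Cramér–Wold device completes the proof. □
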